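# Sharp bounds on the cost of bifurcations in optimal flow networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow network model of Klarbring, Petersson, Torstenfelt and Karlsson counts dissipation in pipes only. We determine, up to constant factors, how much a loss at the bifurcations must add to the least dissipation when topology, geometry and sizes are all optimized anew. One inlet supplies $N$ equal and evenly spread outlets in a convex domain. The volume is prescribed, areas have no upper bounds, and each bifurcation resists its whole through-flow like a pipe that is a fixed number of diameters long.

Let $\delta$ be this equivalent length at the inlet, relative to the size of the domain. The relative increase in dissipation is not linear in $\delta$. It is of order $\delta^{4/7}$ in the plane, for $N^{-7/6}\le\delta\le(\log N)^{-7/3}$, and of order $\delta^{2/3}$ in space, for $N^{-1/2}\le\delta\le1$. The lower bounds hold for every network, and a construction attains them.

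We also find the price of limiting the mean number of bifurcations between inlet and outlet. In space, for large $N$, every tree with $O(\log N)$ generations exceeds the loss-free optimum by a fixed fraction.

## 1. Introduction

Optimal networks tend to have very many joints when joints cost nothing. In structural mechanics this has led to models where joints carry a cost [11], or have a flexibility and design variables of their own [6]. Klarbring et al. [8] carried the ground structure method over from trusses to pipe networks. They minimized Hagen–Poiseuille dissipation at a given volume, recovered Murray's law [10] and computed arterial trees. Their list of further work includes the small head loss at each bifurcation, which their model omits, and they suggest treating it along the lines of [6].

The aim of this paper is to show how far the effect of that loss can be reduced by design. One might expect a loss of relative size $\delta$ to change the optimal value by $O(\delta)$. For equal and evenly spread outflows this fails to hold uniformly in the number $N$ of outlets. We prove that in a loss-free optimum in dimension $d=2$ or $3$, the fluid passes on average about $N^{1/d}$ bifurcations. If each of them resists the through-flow, most have to be removed, and this raises the dissipation in the pipes. The best compromise costs $\delta^{4/7}$ in the plane and $\delta^{2/3}$ in space, in the ranges of $\delta$ given above. Both laws are cases of one estimate, Proposition 2, which covers $0\le\delta\le1$, every $d\ge2$, and the generalized volumes of [8] with exponent $2(d-1)/(d+1)\le\sigma<2$.

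Without losses, elimination of the areas gives Gilbert's concave network problem [7], now studied as branched transport [2,15]. The closest earlier result known to us is due to Brancolini and Solimini [4]. For minimizers that supply a suitably regular measure, with a cost exponent above the critical value $1-1/d$, they show that a branch of length $l$ has about $l/s$ side branches of length about $s$. This does not tell how much is lost by omitting side branches. It also leaves out the critical exponent, which is the case of Murray's law in space. We settle both points. Our main tool is Santambrogio's landscape function [13], and our regrafting inequality adapts the gain formulas of [3,4] to include a cost of bifurcations.

Two other lines of work are related but ask different questions. Pegon and Petrache [12] find the error made when a measure is replaced by finitely many points in branched transport. Symmetric hierarchical trees are studied in [1,14], and with a junction cost in [9]. Here no symmetry is assumed.

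Section 2 describes the model, and Section 3 states the optimization problem and the main estimate. Section 4 derives optimality conditions and the lower bound. Section 5 gives the matching construction, Section 6 draws the consequences for arterial trees, and Section 7 lists open questions. Two proofs are placed in Appendix A.

## 2. State problem

### 2.1. Domain and boundary conditions

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be compact and convex, with non-empty interior and diameter 1. The pressure is prescribed at one inlet in $\Omega$. The outflow $1/N$ is prescribed at each of $N\ge2$ outlets in $\Omega$. Put $h=N^{-1/d}$. The outlets are *evenly spread*: for some $A_0\ge1$,

$$\text{outlets are at least } h/A_0 \text{ apart, and every point of }\Omega\text{ is within }A_0h\text{ of an outlet.}\tag{1}$$

The letters $c,C$ denote positive constants that depend only on $d$, $\Omega$, $A_0$ and the exponent $\sigma$ below. We write $a\asymp b$ for $cb\le a\le Cb$. Logarithms have base 2.

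Let $m(U)$ be the total outflow in a set $U$, and let $B(\xi,\rho)$ be a closed ball. Then

$$m(B(\xi,\rho))\le C\rho^d\quad(\rho\ge h),\qquad m(B(\xi,\rho))\ge c\rho^d\quad(\xi\in\Omega,\ 2A_0h\le\rho\le1).\tag{2}$$

The first bound follows by packing. For the second, convexity shows that $\Omega\cap B(\xi,\rho/2)$ has volume at least $c\rho^d$, and this set is covered by the balls of radius $A_0h$ around the outlets in $B(\xi,\rho)$.

### 2.2. Pipes and joints

A *tree* $T$ starts with one pipe at the inlet and has one leaf at each outlet. Every other node is a *bifurcation*, with one mother pipe and two daughters, and may be placed anywhere. Pipes are straight and crossings are ignored. Pipes of zero length are allowed, so nodes of higher degree and outlets in the interior of a network are represented by coincident nodes.

Kirchhoff's law determines the flow $q_k$ in pipe $k$. The flow $q_v$ of a bifurcation $v$ is that of its mother. With lengths $\ell_k$, areas $x_k$ and viscosity $\mu$, the dissipation and the generalized volume of the pipes are

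$$8\pi\mu\sum_k\frac{\ell_kq_k^2}{x_k^2},\qquad \sum_k\ell_kx_k^\sigma.\tag{3}$$

For ordinary volume, $\sigma=1$, we add a joint at each bifurcation. It has its own design area $x_v$ and acts as a pipe of length $\kappa\sqrt{x_v}$, where $\kappa>0$ is fixed. The joints add

$$8\pi\mu\kappa\sum_v q_v^2x_v^{-3/2},\qquad \kappa\sum_vx_v^{3/2}\tag{4}$$

to the dissipation and the volume, respectively.

**Remark 1.** This is the equivalent-length description of a fitting. The resistance scales as $\mu/\text{radius}^3$, as dimensional analysis requires in creeping flow. It is essential below that the loss acts on the whole through-flow, also when one daughter is small.

## 3. Optimization problem

Put

$$\alpha=\frac{2\sigma}{2+\sigma},\qquad\beta=1-d(1-\alpha).\tag{5}$$

We assume throughout that $2(d-1)/(d+1)\le\sigma<2$, which means $\alpha<1$ and $\beta\ge0$. For $\sigma=1$ we have $\alpha=2/3$, with $\beta=1/3$ in the plane and $\beta=0$ in space. Define

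$$M(T)=\sum_k\ell_kq_k^\alpha,\qquad J(T)=\sum_vq_v.\tag{6}$$

Thus $J(T)$ is the mean number of bifurcations between the inlet and an outlet. By Kraft's inequality, $J(T)\ge\log N$. For $\delta\ge0$ consider

$$(\mathcal T)_\delta\qquad E_\delta=\min_T\ \{M(T)+\delta J(T)\},$$

and write $M_0=E_0$. If a tree has a node outside $\Omega$, projection onto $\Omega$ shortens some pipe and lengthens none. There are finitely many topologies. Hence solutions exist, and they lie in $\Omega$.

The first proposition reduces the design problem to $(\mathcal T)_\delta$. Part (i) is standard.

**Proposition 1.** (i) *The least pipe dissipation of a tree $T$ at generalized volume $V$ is*

$$D_0\,(M(T)/M_0)^{1+2/\sigma},\qquad\text{where}\quad D_0=8\pi\mu V^{-2/\sigma}M_0^{1+2/\sigma}.\tag{7}$$

(ii) *Let $\sigma=1$ and $\delta=\kappa\sqrt{V/M_0}$. Let $D_\kappa(T)$ be the least dissipation of $T$ when pipes and joints share the volume $V$. Then*

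$$1+2e\le \frac{D_\kappa(T)}{D_0}\le(1+e)^3,\qquad e=\frac{M(T)+\delta J(T)-M_0}{M_0}.\tag{8}$$

**Proof.** Part (i) is Hölder's inequality, with equality for $x_k\propto q_k^{2/(2+\sigma)}$.

Give the joints the volume $\tau V$. By the Cauchy–Schwarz inequality their least dissipation is $8\pi\mu\kappa^2J^2/(\tau V)$. Therefore

$$\frac{D_\kappa(T)}{D_0}=\min_{0<\tau<1}\left\{\frac{(M/M_0)^3}{(1-\tau)^2}+\frac{(\delta J/M_0)^2}{\tau}\right\}.$$

The first term is at least $1+3(M/M_0-1)+2\tau$, and $2\tau+b^2/\tau\ge2b$. This gives the lower bound. For the upper bound put $E=M+\delta J$ and $\tau=\delta J/E$. The expression becomes $ME^2/M_0^3+\delta JE/M_0^2\le(E/M_0)^3$. □

In the loss-free optimum the inlet area is $V/M_0$. So $\delta$ in (ii) is the equivalent length of a joint of that area.

**Remark 2.** Loops do not help; for $\delta=0$ this is well known [5]. Take any network with nodes of degree at most three, whose inlet and outlets have degree one, and any flow satisfying Kirchhoff's law. Use $|q_k|$ in $M$, and let $q_v$ be half the sum of the absolute flows at $v$. When a circulation is added around a loop, $M+\delta J$ is non-negative and concave until some flow vanishes. Loops can therefore be opened one at a time without increasing it. It follows that $M+\delta J\ge E_\delta$ and $M\ge M_0$, and the lower bounds of Proposition 1 apply unchanged. In particular, $D_0$ is the least dissipation in the problem of [8], without upper bounds on the areas, over all ground structures.

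To state the main estimate, define

$$n=\min\{N^{1/d},\ \delta^{-1/(1+d\alpha)}\},\qquad F(n)=\begin{cases}n+\log N,&\beta>0,\\ n\log(2N/n^d),&\beta=0,\end{cases}\tag{9}$$

with $n=N^{1/d}$ when $\delta=0$.

**Proposition 2.** *Assume* (1), *$1-1/d\le\alpha<1$ and $0\le\delta\le1$. Then*

$$E_\delta-M_0\asymp\delta F(n),\qquad J(T)\asymp F(n)\ \text{ for every solution }T\text{ of }(\mathcal T)_\delta.\tag{10}$$

*Moreover, $M_0\asymp1$ if $\beta>0$, and $M_0\asymp\log N$ if $\beta=0$.*

The proof is completed at the end of Section 5.

## 4. Optimality conditions and the lower bound

Throughout this section $T$ solves $(\mathcal T)_\delta$.

### 4.1. Regrafting

A *point* of $T$ is a pipe together with a position on it. The end of a mother and the starts of its daughters are thus different points with the same location. Let $q(w)$ be the flow at $w$, and let $P(w)$ be the path from the inlet to $w$. Define the landscape function

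$$z(w)=\alpha\int_{P(w)}q^{\alpha-1}\,d\ell+\delta\cdot\#\{\text{bifurcations passed by }P(w)\}.$$

After modifying a tree we always delete pipes without flow and straighten the tree at nodes with only one daughter. Neither operation increases $M$ or $J$.

**Proposition 3.** *Let $w,\xi$ be points of $T$, $t=q(w)$ and $c_\alpha=\alpha(1-\alpha)/2$. Then*

$$z(w)-z(\xi)+c_\alpha t\int_{P(w)\setminus P(\xi)}q^{\alpha-2}\,d\ell\ \le\ t^{\alpha-1}|w-\xi|+\delta\Big(1+\frac{q(\xi)}t\Big).\tag{11}$$

**Proof.** If $w\in P(\xi)$, the left side is non-positive. Otherwise cut the tree at $w$, insert a bifurcation at $\xi$, and join it to $w$ by a straight pipe. The new pipe and bifurcation cost at most $t^\alpha|w-\xi|+\delta(q(\xi)+t)$.

The flow falls by $t$ in the pipe portions and bifurcations passed only by $P(w)$. It rises by $t$ in those passed only by $P(\xi)$. We have

$$(q+t)^\alpha\le q^\alpha+\alpha tq^{\alpha-1},\qquad(q-t)^\alpha\le q^\alpha-\alpha tq^{\alpha-1}-c_\alpha t^2q^{\alpha-2},$$

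the latter for $t\le q$. The total change in cost is non-negative. Division by $t$ gives (11). □

We refer to (11) as *moving $w$ to $\xi$*.

### 4.2. Vessels and side branches

A *class* is a number $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge1/N$. There are between $\log N$ and $2\log N$ classes. A pipe has class $\theta$ if $\theta/2<q_k\le\theta$. At most one daughter has the class of its mother, so the pipes of class $\theta$ form maximal paths, which we call *$\theta$-vessels*.

Flows decrease downstream, so different $\theta$-vessels supply disjoint sets of outlets. Each such set has outflow above $\theta/2$. Hence there are fewer than $2/\theta$ vessels of class $\theta$.

**Proposition 4.** *Every path running downstream from a point $w$ has length at most $C_1R(q(w))$, where $R(q)=q^{1/d}+\delta q^{1-\alpha}$ and $C_1\ge1$ is a constant.*

**Proof.** See Appendix A.1. □

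A side branch that supplies a region of size $s$ costs about $s^{1+d\alpha}$, while a bifurcation on a $\theta$-vessel costs about $\delta\theta$. This suggests the definitions

$$s_\theta=\max\{h,(\delta\theta)^{1/(1+d\alpha)}\},\qquad n_\theta=\frac{\theta^{1/d}}{s_\theta},\qquad\Phi=\log N+\sum_\theta n_\theta.\tag{12}$$

Equivalently, $n_\theta=\min\{(N\theta)^{1/d},(\theta^{\beta/d}/\delta)^{1/(1+d\alpha)}\}$. Both $s_\theta$ and $n_\theta$ are non-decreasing in $\theta$, and $n_1=n$.

Fix a class with $n_\theta\ge1$ and write $s=s_\theta$, so that $s^d\le\theta$. We record three facts. First, $\delta\theta\le s^{1+d\alpha}$ gives

$$\delta\theta\le sq^\alpha\qquad\text{for all }q\ge s^d.\tag{13}$$

Second, $\delta\le s^\beta\le q^{\beta/d}$ for $q\ge s^d$, and then $R(q)\le2q^{1/d}$. With $C_2=2C_1$, Proposition 4 gives:

$$\text{paths downstream from }w\text{ have length at most }C_2\max\{q(w)^{1/d},s\}.\tag{14}$$

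Third, let $\xi'$ lie a path length $l$ downstream of $\xi$ on a $\theta$-vessel. Moving $\xi'$ to $\xi$ gives $\alpha\theta^{\alpha-1}l\le2\theta^{\alpha-1}|\xi-\xi'|+3\delta$. By (13), $\delta\le s\theta^{\alpha-1}$, so $l\le C(|\xi-\xi'|+s)$. Consequently, for $\rho\ge s$:

$$\text{a subset of a }\theta\text{-vessel with diameter at most }\rho\text{ has length at most }C\rho.\tag{15}$$

Fix a power of two $\gamma<1$ with $5\gamma^{1-\alpha}\le\alpha/4$. The next proposition says that bifurcations with large flow cannot be avoided along a vessel.

**Proposition 5.** *For every $\varepsilon>0$ there are $n_0\ge K\ge1$, depending only on $\varepsilon,d,\Omega,A_0,\sigma$, with the following property. If $n_\theta\ge n_0$, then all points of any $\theta$-vessel, except a set of length at most $\varepsilon\theta^{1/d}$, lie within distance $Ks_\theta$ of a bifurcation with flow above $\gamma\theta$.*

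**Proof.** See Appendix A.2. □

### 4.3. Counting bifurcations

**Proposition 6.** *We have $J(T)\ge c\Phi$ and $M_0\asymp\sum_\theta\theta^{\beta/d}$.*

**Proof.** Let $L_\theta$ be the total length of the $\theta$-vessels. Take a class with $n_\theta\ge1$ and put $r=\theta^{1/d}$. The pipes of class at least $\theta$ form a tree, of length $L$ say. By (14), every outlet is within $C_2r$ of it. A tour around this tree shows that it is covered by at most $1+2L/r$ balls of radius $r$. So (2) gives $1\le C(1+2L/r)\theta$. Hence there is a constant $\theta_0\in(0,1)$ such that

$$\sum_{\theta'\ge\theta}L_{\theta'}\ge c\,\theta^{1/d-1}\ \text{ if }\theta\le\theta_0,\qquad\quad L_{\theta'}\le2C_2\,\theta'^{\,1/d-1}\ \text{ for all }\theta'\ge\theta.\tag{16}$$

The second bound follows from (14) and the number of vessels.

When $\delta=0$, all classes have $n_\theta\ge1$. Also $M_0\asymp\sum_\theta\theta^\alpha L_\theta\asymp\sum_\theta\theta^\alpha\sum_{\theta'\ge\theta}L_{\theta'}$. So (16) gives the claim about $M_0$, provided some class is at most $\theta_0$. If there is no such class, $N$ is bounded and $M_0\asymp1$ by (1).

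Return to general $\delta$. Since $d\ge2$, the classes $\theta'>C_3\theta$ contribute at most half of the lower bound in (16) when $C_3$ is a large constant. So for each $\theta\le\theta_0$ with $n_\theta\ge1$, some class $\theta'\in[\theta,C_3\theta]$ satisfies

$$L_{\theta'}\ge c_1\theta'^{\,1/d-1},$$

with a constant $c_1>0$. Call a class satisfying this inequality *rich*. Apply Proposition 5 with $\varepsilon=c_1/4$.

Let $\theta$ be rich with $n_\theta\ge n_0$, and put $r=\theta^{1/d}$. Let $b_\theta$ be the number of bifurcations with flow above $\gamma\theta$. The balls of radius $Ks_\theta\le r$ around them cover a length at least $c_1r/(2\theta)$ of the $\theta$-vessels.

Each ball meets at most $C$ such vessels, because these supply disjoint outflows above $\theta/2$ within a ball of radius $Cr$. By (15), each ball therefore covers a length at most $Cs_\theta$. Thus $\theta b_\theta\ge cn_\theta$. On the other hand,

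$$\sum_\theta\theta b_\theta=\sum_v\ \sum_{\theta<q_v/\gamma}\theta\le\frac2\gamma J(T).$$

Every class $\theta\le\theta_0$ with $n_\theta\ge n_0$ has a rich class $\theta'\in[\theta,C_3\theta]$, and $n_{\theta'}\ge n_\theta$. Each $\theta'$ serves boundedly many $\theta$. So these classes contribute at most $CJ(T)$ to $\Phi$.

The classes with $n_\theta<n_0$ and the term $\log N$ contribute at most $C\log N\le CJ(T)$.

There remain the boundedly many classes above $\theta_0$, each with $n_\theta\le n_1$. If $\theta^*$ is the largest class not exceeding $\theta_0$, then $n_1\le(\theta^*)^{-1/d}n_{\theta^*}\le CJ(T)$. If there is no such class, $N$ and $n_1$ are bounded. □

## 5. Construction

We start from a loss-free optimum and transfer its small side branches to collectors running beside the vessels. The collectors are dyadic, in the spirit of the construction in [15].

**Proposition 7.** *For every $\delta\ge0$ there is a tree with $J\le C\Phi$ and $M\le M_0+C\delta\Phi$. For $\delta=0$, every solution of $(\mathcal T)_0$ has these properties.*

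**Proof.** Take any solution of $(\mathcal T)_0$. A vessel that ends at an outlet is a single pipe and is left alone. Let $\Gamma$ be any other vessel, of class $\theta$. Its *branches* are the daughters of its pipes that do not belong to it.

We replace $\Gamma$ by a tree that starts at the same place and delivers the same flow to each branch at its original location. Different vessels can then be treated independently. Put

$$r=\theta^{1/d},\qquad s=\min\{s_\theta,r\},\qquad \nu=r/s=\max\{1,n_\theta\}.$$

By Proposition 4, applied to $(\mathcal T)_0$, the length of $\Gamma$ is at most $C_1r$. For an arc $I\subset\Gamma$ of length at most $\rho$,

$$\text{the branches on }I\text{ with flow below }\rho^d\text{ have total flow at most }C\rho^d.\tag{17}$$

Indeed, if such a branch exists then $\rho>h$. All outlets of these branches lie within $(1+C_1)\rho$ of the start of $I$, and (2) applies.

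Call a branch *large* if its flow is at least $s^d$, and *small* otherwise. Cutting $\Gamma$ into arcs of length at most $\rho$ and using (17), we find at most $Cr/\rho$ branches with flow in $[(\rho/2)^d,\rho^d)$; there are none if $\rho>2r$. Summation over $\rho=2s,4s,\dots$ shows that there are at most $C\nu$ large branches.

If $s=h$ there are no small branches, and $\Gamma$ is kept. This always happens when $\delta=0$. If $s>h$, then $s^{1+d\alpha}\le\delta\theta$, and we proceed as follows.

1. Cut $\Gamma$ into at most $C\nu$ arcs of length at most $s$, and bisect these repeatedly. Arcs of generation $i\ge0$ have length at most $\rho_i=2^{-i}s$. Assign each branch to a nested sequence of arcs containing its start.
2. For an arc $I$ of generation $i$, build a *collector* that starts at the upstream end of $I$ and supplies its branches with flow below $\rho_i^d$. It has one straight pipe to each branch with flow in $[\rho_{i+1}^d,\rho_i^d)$, and one to the collector of each half of $I$. By (17) these are at most $C$ pipes. They are separated by at most $C$ bifurcations at the start of $I$. Empty collectors are omitted, so the recursion stops.
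3. Attach each collector of generation 0 to $\Gamma$ at the start of its arc, and disconnect the small branches from $\Gamma$.

By (17), an arc of generation $i$ adds at most $C\rho_i^{1+d\alpha}$ to $M$ and at most $C\rho_i^d$ to $J$. There are at most $C\nu2^i$ such arcs. Since $d\ge2$, the collectors add in total at most

$$C\nu s^{1+d\alpha}\le C\delta\nu\theta\ \text{ to }M,\qquad C\nu s^d\le C\nu\theta\ \text{ to }J.$$

Fluid leaves $\Gamma$ no later than before, so no flow along $\Gamma$ increases. At most $C\nu$ bifurcations remain on $\Gamma$, and they contribute at most $C\nu\theta$ to $J$. Multiply by the bound $2/\theta$ on the number of vessels and sum over the classes. □

**Proof of Proposition 2.** Let $T$ solve $(\mathcal T)_\delta$. Since $M(T)\ge M_0$, Propositions 6 and 7 give

$$c\,\delta\Phi\le\delta J(T)\le E_\delta-M_0\le C\delta\Phi.$$

Thus $J(T)\asymp\Phi$ when $\delta>0$. For $\delta=0$ the two propositions give this directly.

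If $\beta>0$, then $n_\theta\le\theta^{c}n$ for some $c>0$, and so $\Phi\asymp n+\log N$.

If $\beta=0$, then $1+d\alpha=d$ and $n_\theta=\min\{(N\theta)^{1/d},n\}\ge1$. The number of classes with $N\theta\ge n^d$ is of order $\log(2N/n^d)$, and each contributes $n$. The other classes contribute at most $Cn$ together. Also $\log N\le\sum_\theta n_\theta$.

In both cases $\Phi\asymp F(n)$. The orders of $M_0$ follow from Proposition 6. □

## 6. Consequences for arterial trees

### 6.1. The effect of a loss at the bifurcations

**Proposition 8.** *Assume* (1), *$\sigma=1$ and the joint model* (4). *Put $\delta=\kappa\sqrt{V/M_0}$ and $D_\kappa=\inf_TD_\kappa(T)$.*

(i) *If $d=2$ and $N^{-7/6}\le\delta\le(\log N)^{-7/3}$, then $D_\kappa/D_0-1\asymp\delta^{4/7}$.*

(ii) *If $d=3$ and $N^{-1/2}\le\delta\le1$, then $D_\kappa/D_0-1\asymp\delta^{2/3}$.*

(iii) *If $T$ is optimal without losses, then $D_\kappa(T)/D_0-1$ is at least $c\delta\sqrt N$ for $d=2$, and at least $c\delta N^{1/3}/\log N$ for $d=3$.*

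**Proof.** In (i), $n=\delta^{-3/7}\ge\log N$ and $M_0\asymp1$. In (ii), $n=\delta^{-1/3}$, $F(n)\asymp n\log N$ and $M_0\asymp\log N$. In both cases $(E_\delta-M_0)/M_0\asymp\delta n\le1$, and (8) applies. In (iii), Proposition 2 for $(\mathcal T)_0$ gives $J(T)\asymp N^{1/d}$, and we use (8) again. □

By Remark 2, no choice of ground structure or solution method can improve the exponents in (i) and (ii). Parts (ii) and (iii) also show that losses must be included before the topology is chosen. In space, at fixed $\delta\in(0,1]$, the loss-free optimum is worse than the best tree by a factor that tends to infinity with $N$, even after all its pipes and joints have been resized.

### 6.2. Trees with few bifurcations

We now return to the loss-free model (3). Let $D[G]$ be the least dissipation among trees with $J(T)\le G$.

**Proposition 9.** *Assume* (1) *and $1-1/d\le\alpha<1$. For suitable constants $c,C$,*

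$$\frac{D[G]}{D_0}-1\asymp\begin{cases}G^{-d\alpha},&\beta>0,\quad C\log N\le G\le cN^{1/d},\\[3pt] \left(\dfrac{\log N}{G}\right)^{d-1},&\beta=0,\quad C\log N\le G\le cN^{1/(2d)}.\end{cases}$$

**Proof.** Put $W=1$ if $\beta>0$, and $W=\log N$ if $\beta=0$, so that $M_0\asymp W$. We have $F(n)\asymp nW$ for $\log N\le n\le N^{1/d}$ in the first case, and for $1\le n\le N^{1/(2d)}$ in the second. For such $n$ take $\delta=n^{-(1+d\alpha)}$.

By (10), every tree with $J\le G$ satisfies

$$M-M_0\ge E_\delta-M_0-\delta G\ge\delta(c'nW-G).$$

The choice $n=2G/(c'W)$ gives $M/M_0-1\ge c(W/G)^{d\alpha}$.

Conversely, a solution of $(\mathcal T)_\delta$ has $J\le C'nW$ and $M-M_0\le C'\delta nW$. The choice $n=G/(C'W)$ gives $J\le G$ and $M/M_0-1\le C(W/G)^{d\alpha}$.

Both choices of $n$ are admissible in the stated ranges. Now use (7), noting that $d\alpha=d-1$ when $\beta=0$. □

For $\sigma=1$ the relative excess is of order $G^{-4/3}$ in the plane and $(\log N/G)^2$ in space. Since $D[G]$ is non-increasing, spatial trees with $O(\log N)$ generations stay a fixed fraction above the optimum as $N\to\infty$. This applies to all symmetric binary trees, however their nodes are placed.

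## 7. Further work

Several questions remain open.

(i) We have found orders of magnitude but not limiting constants.

(ii) The lower bound uses $\beta\ge0$. Smaller exponents, such as the planar case $\sigma=1/2$ computed in [8], are not covered.

(iii) Other loss laws may give other exponents. If $q_v$ in (4) and (6) is replaced by the flow of the smaller daughter, then $J\le\log N$ for every tree, because a path enters a smaller daughter at most $\log N$ times. Then $E_\delta-M_0\le\delta\log N$. Laws between this one and ours, and inertial losses, remain to be analysed.

## Appendix A. Proofs of Propositions 4 and 5

### A.1. Lengths of vessels

Let $\Lambda$ be the largest ratio of the length of a vessel to the value of $R$ at its class. Let it be attained by a $\theta$-vessel $\Gamma$, with length $\lambda=\Lambda R(\theta)$ and downstream end $w$.

We have $R(2q)\le2R(q)$, and $R(aq)\le a^{1-\alpha}R(q)$ for $a\le1$. A downstream path meets at most one vessel of each class. Summing over the classes, we obtain for every point $\xi$:

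$$\text{paths downstream from }\xi\text{ have length at most }C\Lambda R(q(\xi)).\tag{A.1}$$

It suffices to bound $\Lambda$. We may assume that it exceeds any given constant, and no constant below depends on it. Note that

$$\delta\le\lambda\theta^{\alpha-1}/\Lambda,\qquad\lambda\ge\Lambda\theta^{1/d}\ge\Lambda h.\tag{A.2}$$

Call $u$ a *$\theta$-root* if it is the start of a pipe with flow at most $\theta$ whose mother, if there is one, has flow above $\theta$. The subtrees below the $\theta$-roots are disjoint, and together they contain all outlets.

*Step 1: no $\theta$-root is near $w$.* Let $u$ be a $\theta$-root. The path $P(u)$ shares no length with $\Gamma$. Moving $w$ to $u$ therefore gives

$$z(w)-z(u)+\tfrac12c_\alpha\theta^{\alpha-1}\lambda\le2\theta^{\alpha-1}|w-u|+3\delta.$$

If $u$ has a mother, with end $v$, then $z(u)=z(v)+\delta$ and $q(v)>\theta$. Moving $v$ to $w$ gives

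$$z(u)-z(w)\le\theta^{\alpha-1}|w-u|+3\delta.$$

This also holds if $u$ has no mother, since then $z(u)=0$. Add the two inequalities and use (A.2). For $\Lambda\ge24/c_\alpha$ we get

$$|w-u|\ge b\lambda,\qquad b=c_\alpha/12.$$

In particular $b\lambda\le1$.

*Step 2: too many separate subtrees then reach the neighbourhood of $w$.* By (2) and (A.2), the outflow in $B(w,b\lambda/2)$ is at least $c\Lambda^d\theta$. So at least $c\Lambda^d$ different $\theta$-roots $u_i$ supply outlets $y_i$ in this ball.

By Step 1, the path from $u_i$ to $y_i$ has length at least $b\lambda/2$. Let $w_i$ be the point on it at path length $b\lambda/4$ from $y_i$. By (A.1),

$$b\lambda/4\le C\Lambda R(q(w_i))\le C\lambda\,(q(w_i)/\theta)^{1-\alpha}.$$

Hence $a\theta\le q(w_i)\le\theta$ for a constant $a>0$.

For $i\ne j$, the set $P(w_i)\setminus P(w_j)$ contains the path from $u_i$ to $w_i$. That path has length at least $b\lambda/4$ and flow at most $\theta$. Add the inequalities for moving $w_i$ to $w_j$ and for moving $w_j$ to $w_i$. The values of $z$ cancel, leaving

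$$\tfrac12c_\alpha ab\,\theta^{\alpha-1}\lambda\le2(a\theta)^{\alpha-1}|w_i-w_j|+2\delta(1+1/a).$$

By (A.2), $|w_i-w_j|\ge c\lambda$ when $\Lambda$ is large. All the $w_i$ lie in $B(w,b\lambda)$, so there are at most $C$ of them. Thus $c\Lambda^d\le C$. □

### A.2. Necessity of side branches

Let $\Gamma$ be a $\theta$-vessel. Write $r=\theta^{1/d}$, $s=s_\theta$ and

$$K_0=2A_0+4C_2,\qquad K=2^kK_0,\qquad S=Ks.$$

We choose a number $A\ge1$, then the integer $k\ge1$, and finally $n_0\ge\max\{K,\gamma^{-1/d}\}$. The constants $C$ below do not depend on these choices.

Call $\xi\in\Gamma$ *exceptional* if it is within distance $S$ of the inlet, or of a $\theta'$-vessel with $AS^d\le\theta'\le\gamma\theta$.

*Step 1: the exceptional set is short.* Let $\Gamma'$ be such a $\theta'$-vessel. Suppose that $w,w'\in\Gamma'$ are within distance $S$ of $\xi,\xi'\in\Gamma$, respectively, and that $w'$ lies a path length $l$ downstream of $w$. By (13),

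$$\delta\le\delta\theta/\theta'\le s\,\theta'^{\,\alpha-1}.$$

The definition of $z$, moving $w'$ to $\xi'$, and moving $\xi'$ to $w$ give in turn

$$\begin{aligned}
z(w')-z(w)&\ge\alpha\,\theta'^{\,\alpha-1}l,\\
z(w')-z(\xi')&\le2\theta'^{\,\alpha-1}S+3\delta\theta/\theta'\le5\theta'^{\,\alpha-1}S,\\
z(\xi')-z(w)&\le2\theta^{\alpha-1}(l+S)+3\delta\le\theta'^{\,\alpha-1}\big(\tfrac\alpha4(l+S)+3S\big).
\end{aligned}$$

Therefore $l\le CS$ and $|\xi-\xi'|\le CS$. By (15), the points of $\Gamma$ within distance $S$ of $\Gamma'$ have total length at most $CS$.

Next we count the $\theta'$-vessels that come within $S$ of $\Gamma$. By (14) and $S\le\theta'^{1/d}$, their outlets lie within $C\theta'^{1/d}$ of $\Gamma$. Since $\Gamma$ has length at most $C_2r$, this neighbourhood is covered by $Cr/\theta'^{1/d}$ balls of radius $C\theta'^{1/d}$. Each ball has outflow at most $C\theta'$, and the vessels supply disjoint outflows above $\theta'/2$. So there are at most $Cr/\theta'^{1/d}$ of them.

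Sum over the classes $\theta'\ge AS^d$, and use (15) for the points near the inlet. The exceptional set has length at most

$$CA^{-1/d}r+CKr/n_0.\tag{A.3}$$

Fix $A$ so that the first term is at most $\varepsilon r/2$.

*Step 2: every other point is near a bifurcation with large flow.* Let $\xi\in\Gamma$ be non-exceptional. Suppose that $B(\xi,S)$ contains no bifurcation with flow above $\gamma\theta$.

Choose an outlet $y$ with $|y-\xi|\le A_0h\le A_0s$. The inlet is outside $B(\xi,S)$. So for $K_0s\le\rho\le S$, the path from the inlet to $y$ has a last point $w_\rho$ at distance $\rho$ from $\xi$. The rest of the path stays in $B(\xi,\rho)$ and has length at least $\rho/2>C_2s$. By (14), $q(w_\rho)\ge s^d$.

We also have $q(w_S)\le\gamma\theta$. Otherwise, since $1/N\le s^d\le\gamma\theta$, the pipe containing $w_S$ would end at a bifurcation in $B(\xi,S)$ with flow above $\gamma\theta$. As $\xi$ is not exceptional, it follows that $q(w_S)<AS^d$. Put

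$$f(\rho)=\rho\,q(w_\rho)^{\alpha-1},\qquad Z(\rho)=z(w_\rho)-z(\xi).$$

The bounds on the flows, together with $\beta\ge0$, give

$$f(S)\ge A^{\alpha-1}S^\beta\ge A^{\alpha-1}s^\beta,\qquad f(K_0s)\le K_0s^\beta.\tag{A.4}$$

Moving $w_\rho$ to $\xi$ and using (13), we find

$$Z(\rho)\le f(\rho)+2\delta\theta/q(w_\rho)\le f(\rho)+2s\,q(w_\rho)^{\alpha-1}\le2f(\rho).\tag{A.5}$$

For $\rho\ge2K_0s$, the path from $w_\rho$ to $w_{\rho/2}$ has length at least $\rho/2$ and flow at most $q(w_\rho)$. Together with (A.5) this gives

$$Z(\rho/2)\ge Z(\rho)+\tfrac\alpha2f(\rho)\ge\big(1+\tfrac\alpha4\big)Z(\rho).\tag{A.6}$$

To start this growth, move $\xi$ to $w_S$:

$$-Z(S)\le2\theta^{\alpha-1}S+3\delta\le5\theta^{\alpha-1}S\le5\gamma^{1-\alpha}f(S)\le\tfrac\alpha4f(S).$$

The first inequality in (A.6) now yields $Z(S/2)\ge\frac\alpha4f(S)$. Apply (A.6) another $k-1$ times, and use (A.4) and (A.5):

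$$\big(1+\tfrac\alpha4\big)^{k-1}\,\tfrac\alpha4\,A^{\alpha-1}s^\beta\le Z(K_0s)\le2K_0s^\beta.$$

Fix $k$, depending only on $A$, $\alpha$ and $K_0$, so large that this is false. Then every non-exceptional point is within $S$ of a bifurcation with flow above $\gamma\theta$. Finally, choose $n_0$ so that the second term in (A.3) is at most $\varepsilon r/2$. □
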